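# Tree Width as the Exponent of Separation Logic Entailment with Rules of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iosif, Rogalewicz and Šimáček decide entailments between progressing, connected and established recursive definitions by bounding the tree width of their models. We determine what this tree width costs when every rule and formula has size at most a constant $k$ and the number $n$ of rules grows. If the models of the antecedent have tree width at most a fixed $w\ge1$, entailment is decidable in time $2^{O(n^w)}$. For every $w$, and $k$ large enough, we give one fixed antecedent of tree width at most $w$ for which time $2^{\Omega(n^w)}$ is necessary. No complexity assumption is used. For the running example of their paper, trees with parent pointers and linked leaves, the tight bound is $2^{\Theta(n^3)}$. If the consequent is a predicate atom and the models of the antecedent are reducible flow graphs, for instance acyclic ones, then time $2^{O(n)}$ suffices for every $k$.

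## 1 Introduction

Recursive definitions let Separation Logic describe linked data structures of unbounded size. A verifier based on them must decide *entailments*: whether every model of one formula, the antecedent, satisfies another, the consequent. Iosif, Rogalewicz and Šimáček [9] proved this decidable for a large fragment, called $\mathrm{SLRD}_{btw}$. They bound the tree width of the models and translate the formulae into Monadic Second Order Logic (MSO). Figure 1 recalls two of their examples.

$$
\begin{array}{rcl}
tll^-(x,ll,lr)&::=&x\mapsto(nil,nil,lr)\wedge x=ll\\
&\mid&\exists l,r,z.\ x\mapsto(l,r,nil)*tll^-(l,ll,z)*tll^-(r,z,lr)\\[1mm]
tll(x,p,ll,lr)&::=&x\mapsto(nil,nil,p,lr)\wedge x=ll\\
&\mid&\exists l,r,z.\ x\mapsto(l,r,p,nil)*tll(l,x,ll,z)*tll(r,x,z,lr)
\end{array}
$$

**Fig. 1.** Trees with linked leaves, without and with parent pointers.

In [9], a model is a spanning tree, the *backbone*, together with further edges routed along it. A predicate with $n$ small rules then resembles a tree automaton with $n$ transitions running on the backbone. Inclusion of such automata takes time $2^{O(n)}$. One might hope for the same bound here, with the tree width affecting only the hidden constant.

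We show that the tree width is instead the degree of the polynomial in the exponent. Fix a bound $k$ on the size of rules and formulae, and let $n$ be the number of rules. Our upper bounds hold for every $k$, and our lower bounds for sufficiently large $k$.

1. On tree width $w$, entailment takes time $2^{\Theta(n^w)}$. In the worst case, the smallest counter-model has $2^{2^{\Theta(n^w)}}$ cells (Theorems 1 and 2).
2. For the single antecedent $tll(root,nil,head,nil)$, the time is $2^{\Theta(n^3)}$ (Theorem 3).
3. On reducible heaps, with a predicate atom as consequent, the time is $2^{O(n)}$ (Theorem 4). In particular, for such consequents, deleting the parent pointers from $tll$ lowers the degree from three to one.

The lower bounds rest on one observation. Two distant parts of an unfolding tree can allocate a doubly-linked list from its two ends. They must cover it exactly, so the point at which they meet transmits a number between them. Information can thus travel outside the backbone. On tree width $w$, this gives the consequent $w-1$ registers in addition to its control state. The third result shows that the effect needs cycles with more than one entry.

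**Related Work.** With rules of unrestricted size, entailment in $\mathrm{SLRD}_{btw}$ is 2EXPTIME-complete. Hardness is due to Echenim, Iosif and Peltier [5], and uses predicates of growing arity. Algorithms were given by Matheja, Pagel and Zuleger [12] and in [6]. The analysis in [6] separates the two parameters and yields time $2^{n^{\mathrm{poly}(k)}}$. For small rules, the best lower bounds we know of are the EXPTIME-hardness results of [1,10]. They start from tree automata inclusion, and so do not show that the degree exceeds one.

Our first algorithm follows the method of compositional types used in [6,12], but applies it to optimal tree decompositions instead of unfolding trees. A consequent that recognizes faulty computations is used in [5], and the underlying idea goes back to Meyer and Stockmeyer [13]. That a doubly-linked list can be unfolded from either end is noted in [10], as an obstacle to a translation into tree automata.

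For regular grammars of series-parallel graphs, Bozga, Iosif and Zuleger [2] construct recognizers of size $2^{O(n^9)}$ from grammars of size $n$, and show that $O(n)$ nonterminals can require size $2^{n^2}$. Marx [11] studies tree width as an exponent for constraint satisfaction, under the Exponential Time Hypothesis.

## 2 Preliminaries

**States and Tree Width.** We follow [9]. A *state* $S=\langle s,h\rangle$ consists of a store and a heap. The store maps program variables into an infinite set $Loc$ of locations, with $s(nil)=null$. The heap maps finitely many locations other than $null$, the *cells*, to tuples of locations. If the $i$-th field of a cell $\ell$ is $\ell'$, there is an edge from $\ell$ to $\ell'$ with *selector* $i$.

The tree width $tw(S)$ is that of this graph. We write $tw^\circ(S)$ for the tree width after deleting $null$, so $tw^\circ(S)\le tw(S)$.

**Recursive Definitions.** A rule has the form
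$$P(\mathbf x)::=\exists\mathbf z.\ \alpha\mapsto(\beta_1,\dots,\beta_t)*P_1(\mathbf y_1)*\dots*P_r(\mathbf y_r)\wedge\Pi,$$
where the *pure part* $\Pi$ is a conjunction of equalities and disequalities. The atoms $P_i(\mathbf y_i)$ are *calls*. The points-to atom describes a single cell, and $*$ is disjoint union of heaps. A predicate holds if the formula given by one of its finite unfolding trees does. The fragment $\mathrm{SLRD}_{btw}$ imposes three conditions.

1. *Progress.* Each rule has exactly one points-to atom, as above.
2. *Connectivity.* All rules of a predicate allocate the same parameter, its *root*. The root argument of each call equals, according to $\Pi$, some field $\beta_i$. We fix one such $i$ and call it the selector of the call.
3. *Establishment.* In every unfolding tree, each existential variable is linked to an allocated variable by a chain of equalities and parameter passings.

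In [9], a root is required only of predicates called in rules; Section 3 needs no more. Establishment is ensured there by a syntactic test, which our systems pass in the same way as $tll$.

As a shorthand, we allow a rule to allocate several cells, provided that they are reachable from its root and that the root of each call is a field of one of them. To restore progress, choose a spanning tree of these cells and introduce a predicate for each non-root cell, with all variables of the rule as parameters.

**Instances.** A top level formula is an existentially quantified separating conjunction of points-to atoms and calls, with a pure part. An *instance* consists of two such formulae $\varphi,\psi$ and a system of $n$ rules. It is *$k$-bounded* if each rule and each formula has at most $k$ symbols. A *counter-model* satisfies $\varphi$ but not $\psi$, and the instance is *valid* if it has none. By [9, Theorem 2], the tree width of the models of $\varphi$ is bounded in terms of $k$.

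Time is measured on deterministic multi-tape Turing machines. Hidden constants may depend on $k$ and $w$.

**Pieces.** We represent a state by its non-null locations, as vertices, and by *facts* $edge_i(v,v')$, $edge_i(v,null)$ and $var_u(v)$. Only the program variables of the instance matter, and one without a fact denotes $null$.

A *piece* is a finite set of vertices with a multiset of facts, in which some distinct vertices, the *ports*, carry distinct numbers from $\{0,\dots,w\}$. It is *atomic* if all its vertices are ports and it has at most one fact. The *join* of two pieces is their disjoint union with equally numbered ports identified. To *forget* a port is to remove its number. A piece is *generated* if it is built from atomic pieces by these two operations.

We use two standard results [4]. The generated pieces without ports are exactly the graphs of tree width at most $w$. Every MSO property of such graphs, possibly with vertex labels, is recognized by a finite tree automaton running on the generating terms.

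## 3 Deciding Entailment on Tree Width $w$

We describe satisfaction by certificates that put one rule on each cell. Each port then contributes a single factor $n$ to the number of cases. Replacing each points-to atom of $\varphi$ and $\psi$ by a call to a new predicate, we assume that all their spatial atoms are calls.

**Definition 1.** A *certificate* for $\chi\in\{\varphi,\psi\}$ on a piece identifies the vertices with distinct non-null locations and provides:

- a valuation $\nu_0$ of the program variables and the quantified variables of $\chi$, satisfying the pure part of $\chi$;
- for each vertex $v$, either the label "unallocated", or a rule $R_v$ with a valuation $\nu_v$ that satisfies its pure part and maps its allocated variable to $v$;
- an assignment of some of the calls of $\chi$ to vertices.

A call of $\chi$ is *placed* at the vertex assigned to it. A call of $R_v$ with selector $i$ is placed at $\ell$ if $edge_i(v,\ell)$ is a fact. We require the following.

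- **(C1)** For each fact $edge_i(v,\ell)$, the rule $R_v$ exists and its $i$-th field has value $\ell$. For each fact $var_u(v)$, we have $\nu_0(u)=v$. There is at most one fact for each pair $(v,i)$ and for each $u$.
- **(C2)** A call is placed only at a vertex whose rule belongs to the called predicate and whose parameters have the values of the arguments. At most one call is placed at each vertex. The relation from caller to callee is acyclic.
- **(C3)** Every non-port vertex with a rule is *finished*: it has a fact for each field, and a call is placed at it.

The certificate is *complete* if there are no ports, all calls of $\chi$ are placed, and $\nu_0$ maps every program variable without a fact to $null$.

The *names* of a certificate are $null$, the ports, the variables of $\nu_0$, and the variables of $\nu_v$ for each port $v$. Their number is at most a constant $T$. The *profile* of a certificate records:

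- the label of each port;
- which names have equal values, and which denote non-port vertices;
- which program variables, and which fields of ports, have facts;
- which calls of $\chi$ are placed, and at which ports a call is placed;
- reachability between ports in the call relation;
- the number of vertices, capped at $2T$.

Only the first item depends on $n$, so there are $O(n^j)$ profiles with $j$ ports. The *type* of a piece consists of its set of port numbers and its two sets of profiles, for $\varphi$ and for $\psi$.

**Lemma 1.** *(a) A piece without ports has a complete certificate for $\chi$ if and only if it represents a model of $\chi$, up to isolated vertices. (b) The profiles of a join, or of a piece with a port forgotten, are obtained by applying a polynomial-time computable relation to the profiles of the operands.*

A direct count of types would give $2^{O(n^{w+1})}$. However, few types with $w+1$ ports actually occur.

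**Lemma 2.** *The generated pieces have $2^{O(n^w)}$ types.*

**Theorem 1.** *Fix $k$ and $w\ge1$. Given a $k$-bounded instance with $n$ rules, one can decide in time $2^{O(n^w)}$ whether it has a counter-model $S$ with $tw^\circ(S)\le w$. If so, it has one with $2^{2^{O(n^w)}}$ cells.*

In particular, this decides entailment whenever all models of the antecedent have tree width at most $w$.

## 4 From Alternating Machines to Entailments

The reduction has two steps. We first encode computations by automata with registers, and then implement the registers in the heap.

### 4.1 Branch Automata

Consider finite trees over $\Sigma=\{0,1\}\times\{0,1,2\}$, where a node with letter $(\delta,r)$ has $r$ children. For a *base* $b\ge2$, the *operations* are three partial functions on $\{1,\dots,b\}$:
$$keep:v\mapsto v,\qquad inc:v\mapsto v+1\ \ (v<b),\qquad wrap:b\mapsto1 .$$

**Definition 2.** A *branch automaton* $\mathcal A$ with $m$ registers and base $b$ has an initial state $q_0$, transitions $(q,\sigma,\theta_1,\dots,\theta_m,i,q')$ and accepting pairs $(q,\sigma)$. It starts at the root with all registers equal to $1$.

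The transition above applies in state $q$ at a node with letter $\sigma$, if each operation $\theta_j$ is defined on register $j$. It performs these operations and moves to the $i$-th child in state $q'$. A tree is *accepted* if some run reaches an accepting pair, and *rejected* otherwise. The size $|\mathcal A|$ is the number of transitions and accepting pairs.

**Lemma 3.** *Let $M$ be an alternating Turing machine using space $O(|\omega|^w)$ on input $\omega$. From $\omega$ one can compute in polynomial time a branch automaton with $w-1$ registers, of base and size $O(|\omega|)$, which rejects exactly the encodings of accepting computation trees of $M$ on $\omega$.*

**Definition 3.** An antecedent $\varphi$, with its rules, *simulates $m$ registers* if the following holds for some $k$. Every branch automaton $\mathcal A$ with $m$ registers and base $b$ can be turned, in time polynomial in $b+|\mathcal A|$, into a $k$-bounded instance such that:

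- the antecedent is $\varphi$, the consequent is a predicate atom, and there are $O(b+|\mathcal A|)$ rules;
- the instance is valid if and only if $\mathcal A$ rejects no tree;
- each counter-model has at least as many cells as some rejected tree has nodes.

**Lemma 4.** *If $\varphi$ simulates $w-1$ registers, there are $k$ and $\varepsilon>0$ such that, for $k$-bounded instances with antecedent $\varphi$ and a predicate atom as consequent:*

- *(i) no algorithm decides validity in time $O(2^{\varepsilon n^w})$;*
- *(ii) for all large $n$, some invalid instance with at most $n$ rules has no counter-model with fewer than $2^{2^{\varepsilon n^w}}$ cells.*

### 4.2 Channels

A *cut* is a tuple of variables that marks a position in a list-like structure. A *link* describes the cells between two consecutive cuts. We need list links, with cuts $\mathbf c=(e,f)$, and comb links, with cuts $\mathbf c=(e,f,g)$:
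$$
\begin{array}{ll}
link(\mathbf c,\mathbf c')\equiv f\mapsto(e,f')\wedge e'=f&\text{(list)}\\
link(\mathbf c,\mathbf c')\equiv f\mapsto(e,g,f',nil)*g\mapsto(nil,nil,f,g')\wedge e'=f&\text{(comb)}
\end{array}
$$
A *chain of length $\lambda$* is a separating conjunction of $\lambda$ consecutive links.

Let $\mathbb N_+$ be the positive integers. For a non-empty $A\subseteq\mathbb N_+$, put $A-1=\{i\ge1\mid i+1\in A\}$ and define
$$
\begin{array}{rcl}
F_A(\mathbf c,\mathbf c')&::=&link(\mathbf c,\mathbf c')\ \mid\ \exists\mathbf c''.\ link(\mathbf c,\mathbf c'')*F_{A-1}(\mathbf c'',\mathbf c')\\
B_A(\mathbf c,\mathbf c')&::=&link(\mathbf c,\mathbf c')\ \mid\ \exists\mathbf c''.\ B_{A-1}(\mathbf c,\mathbf c'')*link(\mathbf c'',\mathbf c').
\end{array}
$$
In each line, the first rule is present only if $1\in A$, and the second only if $A-1\ne\emptyset$. The root of $F_A$ is $f$. The root of $B_A$ is $e'$: in its rules we write $e'$ for the equal variable allocated by the link.

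Both predicates define the chains from $\mathbf c$ to $\mathbf c'$ with length in $A$. They are connected and established, and they allocate $e'$ and all of $\mathbf c$ except $e$. We use only the sets $\mathbb N_+$, $\{i\}$ and $\mathbb N_+\setminus\{i\}$ for $i\le b$. This takes $O(b)$ rules.

A *channel* is a chain allocated as
$$F_{\{v\}}(\mathbf c_0,\mathbf c)*B_A(\mathbf c,\mathbf c_1).$$
The two calls may occur far apart in the unfolding tree. The middle cut $\mathbf c$ is quantified at a common ancestor and passed down to both. This respects establishment, since each component of $\mathbf c$ is allocated by one of the calls.

We say that the first call *writes* $v$, and that the second *reads* $v'$ if $A=\{b+1-v'\}$. A chain is *regular* if its length is $b+1$. On a regular chain, the value read must equal the value written.

*Example.* Let $b=4$. Writing $2$ consumes two of the five links of a regular chain. The reader must consume the other three, so it can read only $2$. A reader with $A=\mathbb N_+$ accepts any value. ∎

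A *mode* is a set of pairs $(A,v)$. Each pair is an instruction to use $B_A$ on an incoming channel and to write $v$ on the outgoing ones. We identify an operation, or the inverse of an operation, $\theta$ with the mode $\{(\{b+1-v\},\theta(v))\mid v\in dom(\theta)\}$. We also use
$$idle=\{(\mathbb N_+,1)\},\qquad alarm=\{(\mathbb N_+\setminus\{b\},1)\},\qquad free=\{(\mathbb N_+,v)\mid 1\le v\le b\}.$$
Each mode has at most $b$ elements.

### 4.3 A Data Structure of Tree Width $w$

Let $m=w-1$, and use list links. For each mode $\mu$ and each $r\le2$, the following predicate has one rule for every $(A,v)\in\mu$:
$$
\begin{array}{l}
Reg_{\mu,r}(z,\mathbf c,\mathbf c_1,\dots,\mathbf c_r)::=\exists a,a_1,\dots,a_r.\\
\qquad z\mapsto(a,a_1,\dots,a_r)*B_A(\mathbf c,(a,z))*\mathop{\ast}_{i=1}^rF_{\{v\}}((z,a_i),\mathbf c_i).
\end{array}
$$
For $\sigma=(\delta,r)$, we write $P::=\langle\sigma;\mu_1,\dots,\mu_m;P_1,\dots,P_r\rangle$ for the rule
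$$
\begin{array}{l}
P(x,\mathbf c^1,\dots,\mathbf c^m)::=\exists\,(z_j),(y_i),(\mathbf c_i^j).\ \ x\mapsto(z_1,\dots,z_m,y_1,\dots,y_r,\underbrace{x,\dots,x}_{1+\delta})\\
\qquad *\ \mathop{\ast}_{j=1}^mReg_{\mu_j,r}(z_j,\mathbf c^j,\mathbf c^j_1,\dots,\mathbf c^j_r)\ *\ \mathop{\ast}_{i=1}^rP_i(y_i,\mathbf c_i^1,\dots,\mathbf c_i^m).
\end{array}
$$
This rule specifies the modes of the registers but not their values. That is what keeps the number of rules linear. Let $start(P)$ be the following body, in which all variables except $x$ are quantified:
$$x\mapsto(z_1,\dots,z_m,y)*\mathop{\ast}_{j=1}^m\big(z_j\mapsto(a_j)*F_{\{1\}}((z_j,a_j),\mathbf c^j)\big)*P(y,\mathbf c^1,\dots,\mathbf c^m).$$
The antecedent is $D_w(u)$, where
$$D_w(x)::=start(Any),\qquad Any::=\langle\sigma;idle,\dots,idle;Any,\dots,Any\rangle\quad(\sigma\in\Sigma).$$
Its rules depend on $w$ only.

The models of $D_w(u)$ are the following states $S(t,\lambda)$, where $t$ is a tree over $\Sigma$. Each node $p$ of $t$ has a *column*, made of a node cell and $m$ register cells. One more column lies above the root. A chain of length $\lambda(p,j)\ge2$ joins the $j$-th register cell of $p$ to that of the column above.

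Given a branch automaton, the consequent is $E(u)$, where
$$
\begin{array}{rcl}
E(x)&::=&start(Bad)\ \mid\ start(Q_{q_0})\\
Bad&::=&\langle\sigma;idle,\dots,idle;Any,\dots,Bad,\dots,Any\rangle\\
&\mid&\langle\sigma;idle,\dots,alarm,\dots,idle;Any,\dots,Any\rangle\\
Q_q&::=&\langle\sigma;\theta_1,\dots,\theta_m;Any,\dots,Q_{q'},\dots,Any\rangle\\
&\mid&\langle\sigma;idle,\dots,idle;Any,\dots,Any\rangle .
\end{array}
$$
The rules of $Bad$ range over all letters and all positions of the single $Bad$ or $alarm$. The first rule of $Q_q$ is present for each transition $(q,\sigma,\theta_1,\dots,\theta_m,i,q')$, with $Q_{q'}$ in position $i$. The second is present for each accepting pair $(q,\sigma)$.

**Lemma 5.** *The models of $D_w(u)$ have tree width at most $w$, and $D_w(u)$ simulates $w-1$ registers.*

Together with Lemma 4, this shows that both bounds of Theorem 1 are optimal.

**Theorem 2.** *For every $w\ge1$ there are $k$, $\varepsilon>0$ and a fixed antecedent, all of whose models have tree width at most $w$, with the following properties. Validity of $k$-bounded instances with this antecedent and $n$ rules cannot be decided in time $O(2^{\varepsilon n^w})$. For all large $n$, one of these instances with at most $n$ rules is invalid, and all its counter-models have at least $2^{2^{\varepsilon n^w}}$ cells.*

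The translation to MSO in [9] supplies the negation that the fragment lacks. Expressing the negation within the fragment would be costly.

**Corollary 1.** *Fix $w$ and $k'$, and let $\varphi,\psi$ be the invalid instances of Theorem 2. Any $\mathrm{SLRD}_{btw}$ formula equivalent to $\varphi\wedge\neg\psi$ needs $2^{\Omega(n^w)}$ rules, if it and its rules have at most $k'$ symbols each.*

### 4.4 Trees with Parent Pointers and Linked Leaves

The structure $D_w$ was designed to contain channels, but $tll$ already has them. Along any branch, the list of leaves runs down the left side and returns up the right side. Each side can carry one register.

A model of $tll(root,nil,head,nil)$ is determined, up to renaming, by its *shape*, a full binary tree. Write $\bullet$ for a leaf and $[U,V]$ for an inner node. A *comb* is a shape $[[\dots[\bullet,\bullet]\dots,\bullet],\bullet]$ with at least three inner nodes. Its cells are its first leaf, a chain of comb links, its root and its last leaf. The chain can be entered from above, and also from below through the list of leaves.

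Let each occurrence of $K$ stand for an arbitrary comb, and fix a bijection $j:\Sigma\to\{1,\dots,6\}$. If $t$ has root letter $\sigma=(\delta,r)$ and subtrees $t_1,\dots,t_r$, put
$$enc(t)=[K,[K,\dots[K,[\rho,K]]\dots]].$$
Here there are $j(\sigma)$ combs to the left of $\rho$. For $r=0,1,2$, the shape $\rho$ is $K$, $enc(t_1)$ and $[enc(t_1),enc(t_2)]$, respectively. An *encoding* of $t$ is a shape $[\bullet,[enc(t),K]]$. It is *regular* if the chains of all its combs $K$ are regular.

The upper and lower parts of a comb are described by
$$
\begin{array}{rcl}
top_A(x,p,\mathbf c,y)&\equiv&\exists a,z.\ x\mapsto(a,z,p,nil)*z\mapsto(nil,nil,x,y)*B_A(\mathbf c,(a,x,z))\\
bot_v(y,\mathbf c)&\equiv&\exists a_1,a_2.\ y\mapsto(nil,nil,a_1,a_2)*F_{\{v\}}((y,a_1,a_2),\mathbf c).
\end{array}
$$
The next predicates all have parameters $(x,p,\mathbf c,\mathbf c')$. For two of them, $[P,P']$ denotes the body
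$$\exists l,r,\mathbf c''.\ x\mapsto(l,r,p,nil)*P(l,x,\mathbf c,\mathbf c'')*P'(r,x,\mathbf c'',\mathbf c'),$$
and nested brackets abbreviate auxiliary predicates. Define
$$
\begin{array}{rcl}
Comb_{A,v}&::=&\exists y.\ top_A(x,p,\mathbf c,y)*bot_v(y,\mathbf c')\\
Sub_{A,v}&::=&\exists y.\ top_A(x,p,\mathbf c,y)*bot_v(y,\mathbf c')\ \mid\ [Sub_{A,1},Sub_{\mathbb N_+,v}].
\end{array}
$$
Thus $Comb_{A,v}$ allocates the upper part of one comb and the lower part of the *next*. For a mode $\mu$, the predicates $Comb_\mu$ and $Sub_\mu$ collect these rules for all $(A,v)\in\mu$. Only $O(b)$ pairs $(A,v)$ occur.

Given an automaton with two registers, each transition $(q,\sigma,\theta_1,\theta_2,i,q')$ yields the rule
$$Q_q::=[Comb_{\theta_1},[Comb_{keep},\dots[Comb_{keep},[\rho,Comb_{\theta_2^{-1}}]]\dots]].$$
Here $\rho$ is $Q_{q'}$ if $\sigma$ has one child. Otherwise it is $[Q_{q'},Sub_{keep}]$ for $i=1$ and $[Sub_{keep},Q_{q'}]$ for $i=2$. Each accepting pair $(q,\sigma)$ yields
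$$Q_q::=[Comb_{free},\dots[Comb_{free},[Sub_{free},Comb_{free}]]\dots].$$
Both rules have $j(\sigma)$ combs on the left. The operation $\theta_2$ is inverted because, on the right side, the list of leaves runs against the direction of the automaton.

The consequent is $E'(root,nil,head,nil)$, with the rule
$$
\begin{array}{l}
E'(x,p,ll,lr)::=\exists y,x_1,x_2,x_3,\mathbf c,\mathbf c'.\ \ x\mapsto(ll,x_1,p,nil)*ll\mapsto(nil,nil,x,y)*bot_1(y,\mathbf c)\\
\qquad*\ x_1\mapsto(x_2,x_3,x,nil)*Q_{q_0}(x_2,x_1,\mathbf c,\mathbf c')*top_{\{b\}}(x_3,x_1,\mathbf c',lr).
\end{array}
\tag{1}
$$
Further rules, given in the proof of the next lemma, accept all shapes that are not regular encodings.

**Lemma 6.** *Every model $S$ of $tll(root,nil,head,nil)$ has $tw^\circ(S)\le3$, and this antecedent simulates two registers.*

Theorem 1 and Lemma 4 now give matching bounds.

**Theorem 3.** *For every fixed $k$, validity of $k$-bounded instances with antecedent $tll(root,nil,head,nil)$ and $n$ rules is decidable in time $2^{O(n^3)}$. For some $k$ and $\varepsilon>0$, it is not decidable in time $O(2^{\varepsilon n^3})$, even if the consequent is a predicate atom.*

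## 5 Reducible Heaps

In this section the consequent is a predicate atom $\psi=Q(\mathbf u)$, whose arguments are program variables or $nil$. The value of its root argument is the *entry* of the state. The following notion comes from flow graph analysis [8].

**Definition 4.** A state is *reducible* if its cells have a linear order $\preceq$ such that, for every edge from a cell $\ell$ to a cell $\ell'\preceq\ell$, all paths from the entry to $\ell$ pass through $\ell'$.

*Example.* Acyclic heaps are reducible. So are cyclic singly-linked lists, and trees with parent pointers entered at the root. A doubly-linked list that can be entered independently at both ends is not. ∎

We show that such a heap can be divided among the calls of a rule in only boundedly many ways. Let $V_0$ consist of $null$ and the values of $\mathbf u$, and let $\kappa=2k+1$. The *frontier* $\partial X$ of a set $X$ of cells consists of:

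- the locations of $V_0$;
- the locations outside $X$ that are pointed to from $X$;
- the cells of $X$ that are pointed to from outside $X$.

A set $X$ is a *region at $y$* if $|\partial X|\le\kappa$ and $X$ is the set of cells in the subtree at $y$ of some spanning tree of the heap, directed away from the entry.

**Lemma 7.** *In a reducible state there are at most $2^\kappa$ regions at each cell.*

**Lemma 8.** *Consider an unfolding tree, with values for its variables, that witnesses $S\models\psi$. Let $p$ be a node that allocates $y$.*

- *(a) If a location outside $V_0$ is the value of variables both inside and outside the subtree at $p$, then it is the value of a parameter of $p$.*
- *(b) The cells allocated by this subtree form a region at $y$.*

This allows a bottom-up evaluation of $\psi$. Fix a linear order on the locations of the state. It numbers the elements of each frontier and, lexicographically, the regions at each cell.

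The *pattern* of a tuple of locations relative to $X$ records the equalities among its entries. It also classifies each entry by its number in $\partial X$, or else as *inside* or *outside* $X$.

A *split* of a region $X$ at $y$ is a partition of $X\setminus\{y\}$ into regions $X_1,\dots,X_r$ at successors $y_1,\dots,y_r$ of $y$. Let $\Delta$ consist of $y$, its successors, $\partial X$ and all $\partial X_i$. By the definition of frontiers,
$$\Delta\cap X_i\subseteq\partial X_i.\tag{2}$$

The *diagram* of $y$ gives its number of fields and lists all splits of all regions at $y$. Each $X_i$ is identified by a selector and its number at $y_i$. For each split, the diagram records the equalities among the listed elements of $\Delta$, $null$ and the values of $\mathbf u$, and which of them lie in $X$. By Lemma 7, reducible states have only a constant number of different diagrams.

A *sketch* for a rule and a split gives each variable a symbolic value. This is an element of $\Delta$, one of $k$ tokens "inside $X_i$" for some $i$, or one of $k$ tokens "outside". Tokens stand for distinct locations not in $\Delta$, lying in $X_i$ or outside $X$, respectively. By (2), the sketch and the diagram determine the pattern of every tuple of variables, relative to $X$ and to each $X_i$.

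We define a *table* $Tab(y)$ by induction on the size of regions. It contains $(X,P,\pi)$ if some rule of $P$, with calls to $P_1,\dots,P_r$, has a sketch for a split $X_1,\dots,X_r$ of $X$ such that:

1. the points-to atom describes the cell $y$, and the pure part holds;
2. the parameters have pattern $\pi$ relative to $X$;
3. for each $i$, the arguments of the $i$-th call have a pattern $\pi_i$ relative to $X_i$ with $(X_i,P_i,\pi_i)\in Tab(y_i)$;
4. each token "inside $X_i$" that is used occurs among the arguments of the $i$-th call.

**Lemma 9.** *$S\models\psi$ if and only if the entry is a cell whose table contains $(dom(h),Q,\pi)$, where $\pi$ is the pattern of the values of $\mathbf u$.*

With regions represented by their numbers, a table of a reducible state has only $O(n)$ bits.

**Theorem 4.** *Fix $k$. For $k$-bounded instances with $n$ rules, in which the consequent is a predicate atom and all models of the antecedent are reducible, validity is decidable in time $2^{O(n)}$.*

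**Corollary 2.** *Consider $k$-bounded instances with antecedent $tll^-(root,head,nil)$ and a predicate atom as consequent. Their validity is decidable in time $2^{O(n)}$ for every fixed $k$. For some $k$ and $\varepsilon>0$, it is not decidable in time $O(2^{\varepsilon n})$.*

## 6 Conclusions and Future Work

For rules of bounded size, the tree width that makes $\mathrm{SLRD}_{btw}$ decidable also determines its worst-case complexity, which is $2^{\Theta(n^w)}$ on tree width $w$. Degree three already occurs for trees with parent pointers and linked leaves. On reducible heaps, with atomic consequents, the degree is one.

We leave open how to compute the optimal degree for an arbitrary fixed antecedent. The constant in Theorem 4 comes from an MSO construction, and we have not tried to make it practical.

## Appendix A. Deferred Proofs

**Proof of Lemma 1.** (a) A model comes with one unfolding tree for each call of $\chi$, and with values for all variables. By progress, the nodes of these trees correspond bijectively to the cells. Label each cell with the rule and valuation of its node. By connectivity, each call is placed at the cell of the corresponding child. This is a complete certificate.

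Conversely, take a complete certificate. Each vertex with a rule receives exactly one call, all its own calls are placed, and the call relation is acyclic. These vertices therefore form one unfolding tree for each call of $\chi$. The valuations agree along calls and satisfy all pure parts, and distinct nodes allocate distinct cells. By (C1) and (C3), the edge facts are exactly the fields of these cells, and the remaining facts describe the store given by $\nu_0$.

(b) To forget a port, keep the profiles in which it is unallocated or finished. Mark the names equal to it as denoting a non-port vertex, and discard its own data.

Certificates on two pieces combine into a certificate on their join exactly when:

- they agree on $\nu_0$ and on the location, label and valuation of each common port;
- they have no other common vertex;
- they do not both supply a fact for the same field or program variable, place the same call of $\chi$, or place a call at the same port;
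- the union of their call relations is acyclic.

Every certificate on the join arises in this way, by restriction. A call of $\chi$ placed at a common port is given to the first operand.

Certificates are closed under permutations of $Loc$ that fix $null$. Given two profiles, we can therefore choose how the values of two witnessing certificates overlap. A named value on one side may be made equal to a named value of the other side, to an unnamed vertex of the other side, or to neither. The vertex counts tell us whether enough unnamed vertices are available. All remaining values can be kept apart, which violates no condition and does not affect the resulting profile.

There are constantly many such choices. Each choice, together with the two profiles, determines whether the four conditions hold and what the resulting profile is. ∎

**Proof of Lemma 2.** With at most $w$ ports there are $O(n^w)$ profiles, hence $2^{O(n^w)}$ types.

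Any generated piece is a join of atomic pieces and of pieces obtained by forgetting a port. The latter have at most $w$ ports. Since join is associative and commutative, we can group the operands into one join of atomic pieces and at most one piece for each proper subset of $\{0,\dots,w\}$.

The first group has constantly many possible types. Indeed, either it repeats a fact and has no certificate, or it is one of constantly many pieces. Each other group has $2^{O(n^w)}$ possible types. There are at most $2^{w+1}$ groups, and by Lemma 1(b) their types determine the type of the join. ∎

**Proof of Theorem 1.** Compute the types of the atomic pieces by enumerating labels and equality patterns. Close this set under join and forgetting, using Lemma 1(b). By Lemma 2, this takes time $2^{O(n^w)}$.

By Lemma 1(a), a counter-model with $tw^\circ\le w$ exists exactly when some resulting type without ports contains the profile of a complete certificate for $\varphi$ and none for $\psi$. The closure takes $2^{O(n^w)}$ rounds, and each round at most doubles the size of the witnessing pieces. ∎

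**Proof of Lemma 3.** We may assume that $M$ has one tape and that each non-accepting configuration is existential or universal, with two successors. A rejecting configuration is its own successor. The accepting computation trees are then the finite ones.

Choose $b=O(|\omega|)$ such that $b>|\omega|+1$ and $M$ uses fewer than $L=b^w$ cells. Write a configuration as a word of length $L$ whose last letter, and no other, is $\#$. The scanned cell carries the state. For $d\in\{0,1\}$, a fixed function $f_d$ gives each letter of the $d$-th successor from the letter in the same position and its two neighbours. We put $f_d(\cdot,\#,\cdot)=\#$.

We first use labels $(\gamma,d)$, where $\gamma$ is a letter of a configuration and $d$ is the choice that led to this configuration, initially $0$. In an encoding, each branch spells successive configurations. A node whose letter is not $\#$ has one child, with the same $d$. A $\#$-node has no child if the last state seen is accepting, and one child if it is existential. If that state is universal, the node has two children, with $d=0$ and $d=1$.

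By induction along branches, a finite tree encodes an accepting computation tree exactly when it has none of the following errors.

1. The conditions on $d$ or on the number of children are violated.
2. One of the first $L$ letters of a branch differs from the initial configuration.
3. A node $p$ has a descendant at distance $L$, labelled $(\gamma,d)$, with $\gamma\ne f_d(\gamma_1,\gamma_2,\gamma_3)$. Here $\gamma_2$ is the letter of $p$, and $\gamma_1,\gamma_3$ are its neighbours on that branch. If $p$ is the root, $\gamma_1=\#$.

The automaton guesses an error. The first kind needs constantly many states.

For the other two, it runs a counter with $w$ digits in base $b$, where the value $v$ stands for the digit $v-1$. The lowest digit is in the control state and the others are in the registers. While the lowest digit does not overflow, all registers are kept. On overflow, the automaton guesses a register $j$, applies $wrap$ below $j$ and $inc$ to $j$, and keeps the rest. Alternatively it wraps all registers, which signals that the count has reached $L$. Exactly one of these choices is enabled.

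A run counts only once, and keeps its registers until it starts. For error 3, it counts from zero at $p$ and remembers three letters. For error 2, it counts from one at the root. Since $|\omega|+1<b$, the lowest digit and a flag for the first overflow determine the expected letter, until the count reaches $L$ and $\#$ is expected. The automaton has size $O(b)$.

Finally, replace each node by a path of fixed length that spells its label in binary. The last node of the path keeps the children. The automaton decodes labels in its control state, and also accepts if a branch violates this format. Its size grows by a constant factor. ∎

**Proof of Lemma 4.** (i) By the time hierarchy theorem [7], some language is decidable in time $O(2^{3|\omega|^w})$ but not in time $O(2^{|\omega|^w})$. By [3], it is accepted in alternating space $O(|\omega|^w)$. Lemma 3 and Definition 3 reduce it in polynomial time to the invalidity of instances with at most $C|\omega|$ rules, for a constant $C$. With $\varepsilon\le C^{-w}$, an algorithm running in time $O(2^{\varepsilon n^w})$ would decide the language in time $O(2^{|\omega|^w})$.

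(ii) Let $M$ count in binary on $|\omega|^w$ cells, branch universally before each increment, and accept on overflow. Its accepting computation trees have at least $2^{2^{|\omega|^w}}$ nodes. The resulting instance is invalid, has at most $C'|\omega|$ rules for a constant $C'$, and has only counter-models of at least this size. Take $|\omega|=\lfloor n/C'\rfloor$ and decrease $\varepsilon$ if necessary. ∎

**Proof of Lemma 5.** Take each column, which has $w$ cells, as a bag. Connect it to the column of a child by moving one cell at a time. Each register cell moves step by step along its chain, and the node cell moves along its edge to the child. Each step uses a bag with the old position, the new position and the $w-1$ other current cells. The location $null$ is isolated. This gives a tree decomposition of width at most $w$.

The system has $O(b+|\mathcal A|)$ rules, whose size depends on $w$ only. The root of every call is a field. Every existential variable is allocated directly, is the root of a call, or belongs to the middle cut of a channel. The system is therefore connected and established.

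The heap $S(t,\lambda)$ determines $t$, because the numbers of fields and of self-pointers of a node cell give its letter. It also determines $\lambda$. Every unfolding of $E$ describes some $S(t',\lambda')$, where $\lambda'$ adds up the lengths taken by the writer and the reader of each channel. If $S(t,\lambda)$ satisfies this unfolding, then $t'=t$ and $\lambda'=\lambda$.

Suppose that some chain of $S(t,\lambda)$ is not regular. Let $Bad$ follow the path to the node at its lower end and use $alarm$ on it. All writers take one link, so its reader takes a positive number of links different from $b$. Hence $E(u)$ holds.

Now suppose that all chains are regular. No unfolding through $Bad$ fits, because the channel read by $alarm$ would have length different from $b+1$. In an unfolding through $Q_{q_0}$, the predicates $Q_q$ follow a path that ends in an accepting pair. The top column writes $1$ on every channel. At each transition on the path, the $j$-th register cell reads the value written above it and writes its image under $\theta_j$. So the path is an accepting run.

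Conversely, an accepting run gives such an unfolding. Each idle reader takes the remaining $b+1-v\ge1$ links of its channel.

The counter-models are thus exactly the states $S(t,\lambda)$ in which all chains are regular and $t$ is rejected. ∎

**Proof of Corollary 1.** Let an equivalent formula have $r$ rules. It is satisfiable, and its models have tree width bounded in terms of $k'$. There are therefore $r^{O(1)}$ profiles for it. Closing the set of realizable profiles under Lemma 1(b) takes $r^{O(1)}$ rounds, and yields a model with $2^{r^{O(1)}}$ cells. By Theorem 2, $r^{O(1)}\ge2^{\varepsilon n^w}$. ∎

**Proof of Lemma 6.** *Tree width.* We show by induction that the cells of a subtree have a decomposition of width at most three, with a bag containing its root, first leaf and last leaf. This is clear for a leaf. Let $x$ have children $x_1,x_2$, whose subtrees have first leaves $a_1,a_2$ and last leaves $z_1,z_2$. Join the two decompositions by the path of bags
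$$\{x,x_1,a_1,z_1\},\quad\{x,a_1,z_1,a_2\},\quad\{x,a_1,a_2,z_2\},\quad\{x,x_2,a_2,z_2\}.$$
These bags cover the new edges, and the third contains $x,a_1,z_2$.

*Shapes that are not regular encodings.* An encoding determines $t$ and its combs $K$. Indeed, $[\rho,K]$ is the first node on the rightmost path of $enc(t)$ whose right child is a comb. This gives $j(\sigma)$, and we continue inside $\rho$.

The encodings form a regular tree language that does not depend on $b$. Its complement therefore has a tree automaton of constant size. Another automaton, with $O(b)$ transitions, parses an encoding, guesses one comb $K$, and checks that its chain is not regular.

A nondeterministic top-down automaton on shapes is expressed by indexing $tll$ with states, using one rule per transition. We add to $E'$ the rules for the initial states of these two automata. They accept exactly the shapes that are not regular encodings.

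*The fragment.* There are $O(b+|\mathcal A|)$ rules of constant size, and all are connected. Each predicate with parameters $(x,p,\mathbf c,\mathbf c')$ allocates $x$, the last two components of $\mathbf c$, and the first component of $\mathbf c'$. Establishment follows.

*Regular encodings.* In an unfolding of rule (1), each cut parameter connects an occurrence of $bot$ to the next occurrence of $top$, from left to right. Together they form one comb. So the unfolding describes a $tll$ heap of shape $[\bullet,[U,K]]$, where $U$ is its bracket structure with combs at the leaves. A bracket node has an inner right child, whereas the root of a comb does not. The shape therefore determines the bracket structure.

On a regular encoding of $t$, an unfolding is thus a choice of rules that fits this structure and in which each comb accepts the value written by its left neighbour. We claim the following for every subtree $t'$ of $t$.

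> $Q_q$ unfolds on $enc(t')$, receiving $v_1$ from the left and writing $v_2$ to the right, if and only if $\mathcal A$ accepts from the root of $t'$ in state $q$ with registers $(v_1,v_2)$.

We use induction on $t'$. A rule for the letter $\sigma$ fits only if $\sigma$ is the root letter of $t'$. A rule for an accepting pair allows all values $v_1,v_2$.

In a rule for a transition, $Comb_{keep}$ and $Sub_{keep}$ pass values on unchanged, and $Sub_{keep}$ fits every bracket structure. Hence the call $Q_{q'}$ receives $\theta_1(v_1)$. The value $v_2'$ that it writes reaches the last comb, which writes $v_2$ exactly when $\theta_2(v_2)=v_2'$. The induction hypothesis for the chosen child proves the claim.

Rule (1) imposes $v_1=v_2=1$. The counter-models are therefore exactly the regular encodings of rejected trees. ∎

**Proof of Lemma 7.** Every edge of a spanning tree is increasing for $\preceq$, since the tree path to its source avoids its target. Let $X$ be a region at $y$. Then $y\in X$, and the entry is in $X$ only if it equals $y$. Every other cell belongs to $X$ exactly when its tree parent does.

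Reconstruct $X$ by scanning the cells in increasing order. Let $z$ be a cell other than $y$ and the entry. If all earlier cells pointing to $z$ lie on the same side of $X$, then so does $z$. Otherwise $z$ is pointed to both from $X$ and from outside $X$, so $z\in\partial X$ whichever side it is on.

The second case occurs at most $\kappa$ times. Thus $X$ is determined by at most $\kappa$ successive binary choices. ∎

**Proof of Lemma 8.** Through parameter passing, each variable is a copy of an argument of $\psi$, of $nil$, or of an existential variable. If its value $\ell$ is not in $V_0$, establishment links it to an allocated variable. Only one allocated variable in the tree has value $\ell$. Hence any two variables with value $\ell$ are linked. A chain from outside the subtree to inside it passes through a parameter of $p$. This proves (a).

Let $X$ be the set of cells allocated by the subtree. Each element of $\partial X\setminus V_0$ is pointed to on one side and, by the argument above, allocated on the other. By (a), there are at most $k$ such elements, so $|\partial X|\le\kappa$. By progress and connectivity, the unfolding tree gives a spanning tree of the heap in which $X$ is the subtree at $y$. This proves (b). ∎

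**Proof of Lemma 9.** "⇒" Proceed bottom-up in an unfolding tree that witnesses $S\models\psi$. By Lemma 8(b), a node and its children determine a region and a split. The values of the variables of the node give a sketch that satisfies conditions 1–3. A value in $X_i\setminus\Delta$ is not in $V_0$ and is allocated in the $i$-th subtree. By Lemma 8(a), it is an argument of the $i$-th call. This is condition 4.

"⇐" We show by induction that, if $(X,P,\pi)\in Tab(y)$, then the heap restricted to $X$ satisfies $P$ for some tuple with pattern $\pi$. Take such witnessing tuples for the calls. By condition 4, they assign a location to every token "inside $X_i$" that is used. Assign fresh locations to the tokens "outside". By (2), distinct symbolic values receive distinct locations, so the points-to atom and the pure part hold.

The arguments of the $i$-th call now have the same pattern as its witnessing tuple. They differ from it only in entries outside $X_i\cup\partial X_i$. Such locations are not $null$ and do not occur in the heap restricted to $X_i$. A permutation of $Loc$ that fixes this heap and $null$ maps one tuple to the other, so the call holds.

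At the entry, all values of $\mathbf u$ lie in the frontier, so their pattern determines them. ∎

**Proof of Theorem 4.** Let $w$ bound the tree width of the models of $\varphi$. It depends on $k$ only. We build a nondeterministic tree automaton on the terms that generate pieces. It guesses, for each cell, a diagram, a table, and the tables of its successors. It checks three conditions.

*The piece represents a model of $\varphi$.* The automaton guesses one profile for each subterm, as in Lemma 1. This takes $n^{O(1)}$ states.

*The diagrams are correct.* If the heap has no spanning tree from the entry, there are no regions. Otherwise, order the reachable locations by their lexicographically least simple paths from the entry, read as sequences of selectors. Order the remaining locations by the variables that name them.

This order is MSO-definable, because a simple path is described by one set of vertices per selector. Spanning trees are described in the same way. Hence regions, frontiers, their numberings and splits are MSO-definable. Correctness of the diagrams is therefore expressed by one of finitely many MSO sentences, depending only on $k$. It is checked with constantly many states [4].

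*The tables are correct and refute $\psi$.* The automaton remembers its guesses for the ports, which takes $2^{O(n)}$ states. It compares them at each join and at each edge fact. It checks that the table of each cell is the one prescribed by its diagram and the tables of its successors. These equations have a unique solution even on cyclic heaps, since the entries for a region depend only on entries for strictly smaller regions. Finally, it checks that the condition of Lemma 9 fails.

By Lemma 7, every model of $\varphi$ admits correct guesses. The automaton thus accepts some term exactly when a counter-model exists. It has $2^{O(n)}$ states, and can be built and tested for emptiness in time $2^{O(n)}$. ∎

**Proof of Corollary 2.** The models of $tll^-(root,head,nil)$ are acyclic, so Theorem 4 applies.

For the lower bound, let $\mathcal A$ have no registers. Consider the shapes that are not encodings in the sense of Section 4.4, or that encode a tree accepted by $\mathcal A$. They are recognized by a tree automaton of size $O(1+|\mathcal A|)$. Indexing $tll^-$ with its states shows that this antecedent simulates zero registers. Apply Lemma 4 with $w=1$. ∎
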